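# Sharp Inertial Rules for a Halpern-Type Algorithm for Split Systems of Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern-type inertial algorithm of Mebawondu, Jolaoso, Abass, Oyewole and Aremu for a split problem in Hilbert spaces. The problem combines a monotone variational inequality, two fixed point constraints and a system of variational inequalities. The known convergence theorem bounds the inertial displacement by $\epsilon_n=o(\alpha_n)$, where $\alpha_n$ is the anchor weight. Let $\theta$ bound the inertial parameters, and let $\eta>0$ bound the upper limit of the weights of the operator step. Under the usual consistency, continuity, demiclosedness and step-size assumptions, we prove strong convergence with no bound on the displacement if $\theta\le 1/\eta-1$, and with $\epsilon_n=o(\sqrt{\alpha_n})$ if $\theta<1/\eta$. The second result extends to $\theta=1/\eta$ if the weights do not exceed $\eta$ and $\alpha_n^{-1/2}$ has bounded increments. The inertial parameters need not be monotone or convergent. For regular control sequences whose operator weights tend to $\eta$, and with an arbitrary starting index, these results are optimal: the square-root rule is necessary when $1/\eta-1<\theta\le1/\eta$, and the classical rule is necessary when $\theta>1/\eta$.

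**Keywords.** System of variational inequalities, split problem, Halpern iteration, inertial extrapolation, strongly quasi-nonexpansive mapping.

**MSC (2020).** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ be nonempty, closed and convex, and let $A:H_1\to H_1$. The variational inequality problem (VIP) asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C. \tag{1.1}$$
We write $\Omega$ for its solution set.

Verma [27] and Ceng, Wang and Yao [6] studied pairs of coupled variational inequalities. The version with two closed convex sets $D_1,D_2\subset H_2$ (see [21]) asks for $(x,y)\in D_1\times D_2$ with
$$\begin{cases}\langle \nu_1A_1x+y-x,z-y\rangle\ge0&\forall z\in D_2,\\ \langle \nu_2A_2y+x-y,z-x\rangle\ge0&\forall z\in D_1.\end{cases} \tag{1.2}$$
The set $\Gamma$ of first components of solutions is the fixed point set of
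$$G_D=P_{D_1}(I-\nu_2A_2)P_{D_2}(I-\nu_1A_1).$$

Mebawondu et al. [17] linked these two problems by a bounded linear operator $B:H_1\to H_2$. Given also two mappings $T_1,T_2$, they looked for a point of
$$Sol=\{x\in\Omega\cap F(T_1)\cap F(T_2):Bx\in\Gamma\}. \tag{1.3}$$
Their method joins the anchoring of Halpern [10] to the inertia of Polyak [20]. It has the form
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\eta_nz_n, \tag{1.4}$$
where $z_n$ results from one pass through the constraints, starting at $w_n$. The inertial parameters obey the on-line rule
$$0\le\theta_n\le\theta,\qquad \theta_n\|x_n-x_{n-1}\|\le\epsilon_n. \tag{1.5}$$
Their main result [17, Theorem 4.1] gives strong convergence to $P_{Sol}u$ under
$$\epsilon_n=o(\alpha_n). \tag{1.6}$$

**Remark 1.1.** Condition (1.6) is the standard hypothesis for strongly convergent inertial methods; see, for example, [19, 23, 24]. It lets the proof treat $w_n-x_n$ as an error that is negligible beside the anchor term. Tang and Zhang [25] ask whether on-line conditions of this kind can be deleted, and propose a modified extrapolation step.

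Strong convergence without an on-line rule is known for several schemes with constant or nondecreasing inertial parameters below a bound such as $1/3$. See Maingé [15], Shehu, Li and Dong [22], and Izuchukwu et al. [12]. These results are the closest to ours. They build on the weak convergence theory of Alvarez and Attouch [1], which was developed further in [3, 7, 8, 16].

**Remark 1.2.** The results just mentioned leave two questions for (1.4). How large may $\theta$ be when the $\theta_n$ vary arbitrarily and no cap is imposed? Beyond that range, how large may the cap $\epsilon_n$ be?

Suppose that $\eta_n\le\eta$, that $\eta_n\to\eta>0$, and that the control sequences are regular in the sense of Theorem 5.1. We prove that the following conditions are necessary and sufficient for convergence on all admissible problems and from every starting index.

| Range of $\theta$ | Condition on the cap |
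|---|---|
| $\theta\le 1/\eta-1$ | none |
| $1/\eta-1<\theta\le1/\eta$ | $\epsilon_n=o(\sqrt{\alpha_n})$ |
| $\theta>1/\eta$ | $\epsilon_n=o(\alpha_n)$ |

**Remark 1.3.** The contributions are as follows.

1. We replace (1.6) by $\epsilon_n=o(\sqrt{\alpha_n})$ for $\theta<1/\eta$. Under a mild regularity condition we also reach the value $\theta=1/\eta$, at which the momentum is undamped.
2. We remove the cap in the first range, with no monotonicity or regularity of $\{\theta_n\}$. If $\eta_n\le\beta_n$, as required in [17], every sequence $\{\theta_n\}\subset[0,1]$ is allowed.
3. We construct divergent runs which show that both thresholds and both orders of the cap are exact.
4. The sufficiency proofs use only two properties of the step $w_n\mapsto z_n$, stated in Lemma 4.1. They therefore apply to other Halpern and viscosity methods of the form (1.4), including those with $\beta_n=0$.

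To our knowledge, the square-root rule and this classification are new.

Section 2 collects the tools and Section 3 states the algorithm. Section 4 proves convergence, Section 5 gives the counterexamples and the classification, and Section 6 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence, $F(T)$ for the fixed point set of $T$, and $[t]_+=\max\{t,0\}$. The projection onto a nonempty closed convex set $C$ is characterized by $P_Cx\in C$ and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$.

For $\rho\in(0,1)$ and $c_i>0$, the Cauchy–Schwarz inequality gives
$$\|x+y\|^2\le\frac{\|x\|^2}{1-\rho}+\frac{\|y\|^2}{\rho}, \tag{2.1}$$
$$\sum_i c_i\|y_i\|^2\ge\Big(\sum_i c_i^{-1}\Big)^{-1}\Big\|\sum_i y_i\Big\|^2. \tag{2.2}$$

**Definition 2.1.** A mapping $T$ is

(a) *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$;

(b) *$\varrho$-inverse strongly monotone*, with $\varrho>0$, if $\langle Tx-Ty,x-y\rangle\ge\varrho\|Tx-Ty\|^2$ for all $x,y$, and *firmly nonexpansive* if this holds with $\varrho=1$;

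(c) *$c$-strongly quasi-nonexpansive*, with $c>0$, if $F(T)\ne\emptyset$ and $\|Tx-q\|^2\le\|x-q\|^2-c\|Tx-x\|^2$ for all $x$ and all $q\in F(T)$;

(d) *hemicontinuous* if $t\mapsto\langle T(x+ty),z\rangle$ is continuous for all $x,y,z$.

We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 2.1** (Minty; see [13]). *If $A$ is monotone and hemicontinuous and $x\in C$, then $x\in\Omega$ if and only if $\langle Ay,y-x\rangle\ge0$ for all $y\in C$. In particular, $\Omega$ is closed and convex.*

**Lemma 2.2** ([5, Chapter 4]). *If $T:H\to H$ is nonexpansive, then $I-T$ is demiclosed at zero. If $T:H\to H$ is quasi-nonexpansive, then $F(T)$ is closed and convex.*

Let $A_i:D_i\to H_2$ be $\varrho_i$-inverse strongly monotone and let $0<\nu_i<2\varrho_i$. Put $G=G_DP_{D_1}$, so that $G$ is defined on all of $H_2$. If $A_1$ is defined and $\varrho_1$-inverse strongly monotone on $H_2$, one may take $G=G_D$ instead. In both cases $F(G)=\Gamma$.

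**Lemma 2.3.** *Let $c_G^{-1}=3+\sum_{i=1}^2\nu_i/(2\varrho_i-\nu_i)$. Then, for all $x,y\in H_2$,*
$$\|Gx-Gy\|^2\le\|x-y\|^2-c_G\|(I-G)x-(I-G)y\|^2 .$$

*Proof.* Each projection satisfies an inequality of this form with constant $1$. The mapping $I-\nu_iA_i$ satisfies it with constant $2\varrho_i/\nu_i-1$. Add these inequalities along the composition and apply (2.2). ∎

**Lemma 2.4** (cf. [9]). *For fixed $w,v\in H$, the function $\lambda\mapsto\|w-P_C(w-\lambda v)\|/\lambda$ is nonincreasing on $(0,\infty)$.*

*Proof.* Let $\lambda<\lambda'$, and let $e,e'$ be the two vectors inside the norm. Adding the two projection inequalities gives $\langle e/\lambda-e'/\lambda',e-e'\rangle\le0$. Hence
$$\big(\|e\|/\lambda-\|e'\|/\lambda'\big)\big(\|e\|-\|e'\|\big)\le0.$$
If the first factor were negative, the second would be negative too, which is impossible. ∎

**Lemma 2.5** (cf. [28]). *Let $E_n,\omega_n,M\ge0$ and $t_n\in[0,1]$, with $\sum t_n=\infty$ and $\sum\omega_n<\infty$. If $E_{n+1}\le(1-t_n)E_n+t_nM+\omega_n$ for all large $n$, then $\limsup E_n\le M$.*

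*Proof.* For large $N$ and $n\ge N$, induction gives $E_{n+1}\le M+E_N\prod_{j=N}^n(1-t_j)+\sum_{j\ge N}\omega_j$. Let $n\to\infty$ and then $N\to\infty$. ∎

## 3. Proposed Algorithm

**Assumption A.**

1. The sets $C\subset H_1$ and $D_1,D_2\subset H_2$ are nonempty, closed and convex.
2. $A:H_1\to H_1$ is monotone and hemicontinuous.
3. $A_i:D_i\to H_2$ is $\varrho_i$-inverse strongly monotone and $0<\nu_i<2\varrho_i$, for $i=1,2$.
4. $T_1:H_1\to H_1$ is $c_T$-strongly quasi-nonexpansive, $I-T_1$ is demiclosed at zero, and $T_2:H_1\to H_1$ is firmly nonexpansive.
5. $B:H_1\to H_2$ is bounded and linear, and the set $Sol$ in (1.3) is nonempty.

**Assumption B.** The weights satisfy $\alpha_n,\eta_n>0$, $\beta_n\ge0$ and
$$\alpha_n+\beta_n+\eta_n=1,\qquad \sum\alpha_n=\infty,\qquad \alpha_n/\eta_n\to0 .$$
The number $\eta\in(0,1]$ satisfies $\limsup\eta_n\le\eta$. Finally, $\theta>0$ and $\epsilon_n\in(0,\infty]$.

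Assumption B implies $\alpha_n\to0$. The choice $\epsilon_n=\infty$ means that there is no cap.

**Algorithm 3.1.**

**Initialization.** Choose $\lambda_0>0$, $\mu\in(0,1)$ and a contraction $f:H_1\to H_1$ with constant $k\in[0,1)$. Choose a starting index $n_0\ge1$ and points $x_{n_0-1},x_{n_0}\in H_1$. Set $n=n_0$.

**Step 1.** Choose any $\theta_n\in[0,\bar\theta_n]$, where
$$\bar\theta_n=\min\Big\{\theta,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\}$$
and $\bar\theta_n=\theta$ if $x_n=x_{n-1}$. Set $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Compute
$$u_n=P_C(w_n-\lambda_nAw_n),\qquad \xi_n=w_n-u_n-\lambda_n(Aw_n-Au_n),\qquad v_n=w_n-\tau_n\xi_n .$$
Here $\tau_n=\langle w_n-u_n,\xi_n\rangle/\|\xi_n\|^2$ if $\xi_n\ne0$, and $\tau_n=0$ otherwise. The step size follows one of two rules.

- *Adaptive rule.* Start with $\lambda_{n_0}=\lambda_0$ and set $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|w_n-u_n\|/\|Aw_n-Au_n\|\}$, with $\lambda_{n+1}=\lambda_n$ if $Aw_n=Au_n$.
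- *Line search.* Let $\lambda_n$ be the first of $\lambda_0,\lambda_0/2,\lambda_0/4,\dots$ for which $\lambda_n\|Aw_n-Au_n\|\le\mu\|w_n-u_n\|$.

**Step 3.** Compute
$$\zeta_n=(I-G)Bv_n,\qquad y_n=v_n-\sigma_nB^*\zeta_n .$$
The numbers $\sigma_n$ are chosen with $\inf\sigma_n>0$ and $\sigma_n\|B^*\zeta_n\|^2\le\|\zeta_n\|^2$.

**Step 4.** Compute
$$z_n=T_1T_2y_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\eta_nz_n .$$
Increase $n$ by one and return to Step 1.

We assume that one of the following holds.

- **(S1)** The adaptive rule is used and $\inf\lambda_n>0$. This is the hypothesis of [17], and it is automatic for Lipschitz $A$.
- **(S2)** The line search is used and $A$ is uniformly continuous on bounded sets.

**Remark 3.1.** With $f\equiv u$ and the adaptive rule, this is the iteration of [17]. Step 2 is a projection and contraction step [11]. The line search is of Tseng's type [26], and the use of a contraction is due to Moudafi [18].

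Assumption A lists three properties that the proofs in [17] use implicitly: continuity of $A$, demiclosedness, and a common fixed point of $T_1$ and $T_2$. Given such a point, $F(T_1T_2)=F(T_1)\cap F(T_2)$ by [17, Lemma 4.1], so (1.3) is the set considered there. That paper also asks for $\eta_n\le\beta_n\le\alpha_n$. The second inequality makes $\alpha_n\ge1/3$, which conflicts with $\alpha_n\to0$. We impose neither inequality.

**Remark 3.2.** Under (S2) the line search terminates. Write $u(\lambda)=P_C(w_n-\lambda Aw_n)$, and suppose that every trial fails. Then
$$\mu\|w_n-u(\lambda)\|<\lambda\|Aw_n-Au(\lambda)\|$$
along a sequence $\lambda\to0$. Since $u(\lambda)\to P_Cw_n$, this gives $w_n=P_Cw_n$, and then $\|w_n-u(\lambda)\|/\lambda\to0$. Lemma 2.4 yields $u(\lambda_0)=w_n$. The first trial therefore succeeds, a contradiction.

In Step 3 the norm of $B$ is not needed. As in [14], one may take $\sigma_n=\|\zeta_n\|^2/(2\|B^*\zeta_n\|^2)$ when $\zeta_n\neq0$, and $\sigma_n=1$ otherwise. Inequality (4.4) below shows that the denominator is nonzero.

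## 4. Convergence Analysis

The phrase "for large $n$" means for all $n$ beyond an index that may depend on the run and on constants already fixed. We first isolate the two properties of $w_n\mapsto z_n$ that matter. For non-inertial methods, a similar framework appears in [2].

**Lemma 4.1.** *Let Assumption A and either (S1) or (S2) hold. Put $S=Sol$ and $c=(2+c_G^{-1}+c_T^{-1})^{-1}$. Then $S$ is closed and convex, and the following hold.*

**(Q)** *For large $n$ and all $q\in S$,* $\ \|z_n-q\|^2\le\|w_n-q\|^2-c\|z_n-w_n\|^2$.

**(D)** *If $w_{n_j}\rightharpoonup x$ and $z_{n_j}-w_{n_j}\to0$ along a subsequence, then $x\in S$.*

*Proof.* The set $S$ is closed and convex by Lemmas 2.1–2.3.

For $\lambda>0$, let $u=P_C(w_n-\lambda Aw_n)$ and $\xi=w_n-u-\lambda(Aw_n-Au)$. The projection inequality and monotonicity give
$$\langle\xi,y-u\rangle\le\lambda\langle Au,y-u\rangle\le\lambda\langle Ay,y-u\rangle\qquad\forall y\in C. \tag{4.1}$$
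Fix $q\in S$. Taking $y=q$ and $\lambda=\lambda_n$ gives $\langle\xi_n,u_n-q\rangle\ge0$.

Put $\mu'=(1+\mu)/2$. For large $n$ we have $\lambda_n\|Aw_n-Au_n\|\le\mu'\|w_n-u_n\|$. Under (S2) this is the acceptance test, and under (S1) it follows from $\lambda_n/\lambda_{n+1}\to1$. Consequently,
$$\langle w_n-u_n,\xi_n\rangle\ge(1-\mu')\|w_n-u_n\|^2,\qquad \|\xi_n\|\le(1+\mu')\|w_n-u_n\|.$$
It follows that $\tau_n\ge0$ and
$$\|w_n-u_n\|\le\frac{1+\mu'}{1-\mu'}\|w_n-v_n\|. \tag{4.2}$$
Since $\langle\xi_n,w_n-q\rangle\ge\langle\xi_n,w_n-u_n\rangle=\tau_n\|\xi_n\|^2$, we also obtain
$$\|v_n-q\|^2\le\|w_n-q\|^2-\|v_n-w_n\|^2. \tag{4.3}$$

Lemma 2.3, applied to $Bv_n$ and $Bq$, gives
$$2\langle B^*\zeta_n,v_n-q\rangle\ge(1+c_G)\|\zeta_n\|^2. \tag{4.4}$$
Together with $\sigma_n\|B^*\zeta_n\|^2\le\|\zeta_n\|^2$, this yields
$$\|y_n-q\|^2\le\|v_n-q\|^2-c_G\|y_n-v_n\|^2 .$$
Adding (4.3) and the defining inequalities of $T_2$ and $T_1$, we get
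$$\|v_n-w_n\|^2+c_G\|y_n-v_n\|^2+\|T_2y_n-y_n\|^2+c_T\|z_n-T_2y_n\|^2\le\|w_n-q\|^2-\|z_n-q\|^2. \tag{4.5}$$
Now (Q) follows from (2.2).

To prove (D), we work along the given subsequence. The right side of (4.5) tends to zero, so each term on the left does. Thus $v_n$, $y_n$ and $T_2y_n$ converge weakly to $x$, and demiclosedness gives $x\in F(T_1)\cap F(T_2)$. Since $\inf\sigma_n>0$, we have $B^*\zeta_n\to0$. Then $\zeta_n\to0$ by (4.4), and $Bx\in\Gamma$ by Lemma 2.2.

By (4.2), $w_n-u_n\to0$. Put $\lambda_n'=2\lambda_n$ if the line search rejected at least one trial at iteration $n$, and $\lambda_n'=\lambda_n$ otherwise. Let $u_n',\xi_n'$ be the vectors $u,\xi$ corresponding to $\lambda_n'$. Lemma 2.4 gives $\|w_n-u_n'\|\le2\|w_n-u_n\|\to0$.

On the indices with $\lambda_n'=\lambda_n$, the step size is bounded away from zero, so $\xi_n'/\lambda_n'\to0$. On the remaining indices, the rejected test and uniform continuity give
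$$\|\xi_n'\|/\lambda_n'\le(1+1/\mu)\|Aw_n-Au_n'\|\to0 .$$
Since $u_n'\rightharpoonup x$, we have $x\in C$. Dividing (4.1) by $\lambda_n'$ and passing to the limit gives $\langle Ay,y-x\rangle\ge0$ for all $y\in C$. By Lemma 2.1, $x\in\Omega$. ∎

We now consider a general setting, which is in force through Theorem 4.1. Let $S$ be a nonempty closed convex subset of a Hilbert space $H$, and let $f:H\to H$ be a contraction with constant $k$. Let Assumption B and (1.5) hold, and let
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\eta_nz_n, \tag{4.6}$$
where the $z_n$ are any points satisfying (Q), for some $c>0$, and (D).

Let $p$ be the unique fixed point of the contraction $P_Sf$. After a translation we may assume $p=0$. Put
$$\hat\alpha_n=(1-k)\alpha_n,\qquad \hat u=\frac{f(0)}{1-k}.$$
Then $\langle\hat u,q\rangle\le0$ for all $q\in S$. We also write
$$s_n=\|x_n\|^2,\quad \Delta_n=s_n-s_{n-1},\quad d_n=x_n-x_{n-1},\quad r_n=z_n-w_n,\quad \kappa_n=\eta_n\theta_n,$$
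$$m_n=2\kappa_n\langle d_n,x_n\rangle=\kappa_n(\Delta_n+\|d_n\|^2). \tag{4.7}$$

Call a number $\ell>0$ a *level* if there is $K\ge0$ such that, for large $n$,
$$2\langle\hat u,x_n\rangle\le\tfrac12s_n+\tfrac12\ell+K\big(\|r_n\|^2+\theta_n^2\|d_n\|^2\big). \tag{4.8}$$

**Lemma 4.2.** *The number $4\|\hat u\|^2+1$ is a level. If $\{x_n\}$ is bounded, then every $\ell>0$ is a level.*

*Proof.* The first assertion follows from $2\langle\hat u,x_n\rangle\le s_n/2+2\|\hat u\|^2$.

Suppose that $\{x_n\}$ is bounded and that $\ell>0$ is not a level. Then there are indices $n_1<n_2<\cdots$ with
$$2\langle\hat u,x_{n_j}\rangle>\ell/2+j\big(\|r_{n_j}\|^2+\|w_{n_j}-x_{n_j}\|^2\big).$$
Hence $r_{n_j}\to0$ and $w_{n_j}-x_{n_j}\to0$. By (D), a weak cluster point $x$ of $\{x_{n_j}\}$ lies in $S$. But $2\langle\hat u,x\rangle\ge\ell/2>0$, a contradiction. ∎

**Lemma 4.3.** *Let $\rho\in(0,1)$, and let $a,b$ satisfy*
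$$0<a<a_\rho:=\frac{1+c(1-\rho)}{\eta}-1,\qquad b>b_\rho:=1+c\,\frac{1-\rho}{\rho}.$$
*Put $V_n=\Delta_n+a\|d_n\|^2$. For every level $\ell$ and for large $n$,*
$$V_{n+1}\le m_n+b\eta_n\theta_n^2\|d_n\|^2+\hat\alpha_n(\ell-s_n). \tag{4.9}$$

*Proof.* Note that $a_\rho>0$, because $\eta\le1$. Write $d_{n+1}=e_n+h_n$, where
$$e_n=\eta_n(z_n-x_n)=\eta_nr_n+\kappa_nd_n,\qquad h_n=\alpha_n(f(x_n)-x_n).$$
Then
$$\Delta_{n+1}=\|d_{n+1}\|^2+2\langle e_n,x_n\rangle+2\langle h_n,x_n\rangle .$$
Using (Q) with $q=0$ and expanding $\|w_n\|^2$, we obtain
$$\begin{aligned}2\langle e_n,x_n\rangle&=\eta_n\big(\|z_n\|^2-s_n-\|z_n-x_n\|^2\big)\\&\le m_n+\eta_n\theta_n^2\|d_n\|^2-c\eta_n\|r_n\|^2-\|e_n\|^2/\eta_n .\end{aligned}$$
Since $f$ is a contraction, $2\langle h_n,x_n\rangle\le2\hat\alpha_n(\langle\hat u,x_n\rangle-s_n)$.

Fix $\gamma\in(0,\min\{1,c\})$. As $\alpha_n/\eta_n\to0$, the constant in (4.8) satisfies $K\hat\alpha_n\le\gamma\eta_n$ for large $n$. Therefore
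$$\begin{aligned}\Delta_{n+1}\le{}&\|d_{n+1}\|^2+m_n+(1+\gamma)\eta_n\theta_n^2\|d_n\|^2\\&-(c-\gamma)\eta_n\|r_n\|^2-\frac{\|e_n\|^2}{\eta_n}+\frac{\hat\alpha_n}{2}(\ell-3s_n).\end{aligned} \tag{4.10}$$
Two applications of (2.1) give
$$\eta_n\|r_n\|^2\ge(1-\rho)\Big(\frac{\|e_n\|^2}{\eta_n}-\frac{\eta_n\theta_n^2\|d_n\|^2}{\rho}\Big),\qquad \|e_n\|^2\ge(1-\gamma)\|d_{n+1}\|^2-\frac{\|h_n\|^2}{\gamma}.$$
Substituting these into (4.10) yields
$$\begin{aligned}&\Delta_{n+1}+\Big(\frac{(1-\gamma)\big(1+(c-\gamma)(1-\rho)\big)}{\eta_n}-1\Big)\|d_{n+1}\|^2\\&\qquad\le m_n+(b_\rho+\gamma)\eta_n\theta_n^2\|d_n\|^2+\frac{\hat\alpha_n}{2}(\ell-3s_n)+\frac{1+c}{\gamma\eta_n}\|h_n\|^2 .\end{aligned}$$
Take $\gamma$ so small that $b_\rho+\gamma\le b$ and that the coefficient of $\|d_{n+1}\|^2$ is at least $a$ for large $n$. This is possible because $\limsup\eta_n\le\eta$.

Finally, $\|h_n\|^2\le\alpha_n^2(2\|f(0)\|^2+8s_n)$ and $\alpha_n/\eta_n\to0$. So the last term is at most $\hat\alpha_n(\ell+s_n)/2$ for large $n$, and (4.9) follows. ∎

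At the critical value of the inertia we use the regularity condition
$$\sup_n\big|\alpha_{n+1}^{-1/2}-\alpha_n^{-1/2}\big|<\infty. \tag{R}$$
It holds for $\alpha_n=\alpha_1n^{-s}$ with $0<s\le1$. Since $\alpha_n\to0$, it implies $\alpha_{n+1}/\alpha_n\to1$.

**Theorem 4.1.** *Let $\{x_n\}$ satisfy (4.6), (1.5), (Q) and (D), let Assumption B hold, and put $\kappa=\eta\theta$. Then $x_n\to p=P_Sf(p)$ strongly in each of the following cases.*

(a) *$\kappa<1$ and $(1+\kappa)(\kappa+\eta-1)<c(1-\kappa)^2$, with no condition on $\epsilon_n$.*

(b) *$\kappa<1$, and either $\epsilon_n^2=o(\alpha_n)$ or $\sum\epsilon_n^2<\infty$.*

(c) *$\eta_n\theta_n\le1$ for large $n$, $\epsilon_n^2=o(\alpha_n)$, and (R) holds.*

(d) *$\epsilon_n=o(\alpha_n)$.*

*Proof.* In each case we find a constant $M$ such that
$$\limsup s_n\le M\ell\quad\text{for every level }\ell. \tag{4.11}$$
This suffices. The first part of Lemma 4.2 then shows that $\{x_n\}$ is bounded, and the second part allows $\ell\downarrow0$.

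*Cases (a) and (b).* We shall choose $a,b$ as in Lemma 4.3, together with $\kappa'\in(\kappa,1)$ and $g\ge0$, all independent of $\ell$, such that
$$\kappa'g<a(1-\kappa'). \tag{4.12}$$
With $Q_n=[V_n]_++g\|d_n\|^2$, we shall show that for large $n$,
$$V_{n+1}\le\kappa'Q_n+\hat\alpha_n(2\ell-s_n)+\omega_n, \tag{4.13}$$
where $\omega_n\ge0$ and $\sum\omega_n<\infty$. Note that $\kappa_n\le\kappa'$ for large $n$.

In case (a), take $\rho=\kappa$. A direct calculation gives
$$\eta\big(a_\kappa-\kappa(1+b_\kappa\theta)\big)=c(1-\kappa)^2-(1+\kappa)(\kappa+\eta-1)>0 .$$
We can therefore choose $a,b,\kappa'$ with $\kappa'(1+b\theta)<a$. Put $g=[1+b\theta-a]_+$. Then (4.12) holds, and by (4.7),
$$m_n+b\eta_n\theta_n^2\|d_n\|^2=\kappa_n\big(\Delta_n+(1+b\theta_n)\|d_n\|^2\big)\le\kappa_n\big(V_n+g\|d_n\|^2\big)\le\kappa'Q_n .$$
Thus (4.9) gives (4.13) with $\omega_n=0$.

In case (b), take $\rho=1/2$, any admissible $a,b,\kappa'$, and $g>0$ small enough for (4.12). Since $\Delta_n\le V_n$ and $\kappa_n\|d_n\|\le\epsilon_n$,
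$$m_n+b\eta_n\theta_n^2\|d_n\|^2\le\kappa'[V_n]_++\epsilon_n\|d_n\|+b\epsilon_n^2\le\kappa'Q_n+\Big(b+\frac1{4\kappa'g}\Big)\epsilon_n^2 .$$
The last term is either summable or at most $\ell\hat\alpha_n$ for large $n$. Again (4.13) follows.

In both cases, (4.13) implies
$$\begin{aligned}s_{n+1}&\le(1-\hat\alpha_n)s_n+\kappa'Q_n+2\ell\hat\alpha_n+\omega_n-a\|d_{n+1}\|^2,\\ Q_{n+1}&\le\kappa'Q_n+2\ell\hat\alpha_n+\omega_n+g\|d_{n+1}\|^2 .\end{aligned}$$
By (4.12), there is $\Lambda>\kappa'/(1-\kappa')$ with $\Lambda g\le a$. Since $(1+\Lambda)\kappa'<\Lambda$, we have $(1+\Lambda)\kappa'\le(1-\hat\alpha_n)\Lambda$ for large $n$. Hence $E_n=s_n+\Lambda Q_n$ satisfies
$$E_{n+1}\le(1-\hat\alpha_n)E_n+(1+\Lambda)(2\ell\hat\alpha_n+\omega_n).$$
Lemma 2.5 gives (4.11) with $M=2(1+\Lambda)$.

*Case (c).* Fix $\rho=1/2$ and admissible $a,b$. Put $\delta_n=\epsilon_n^2/\hat\alpha_n$, so that $\delta_n\to0$. By (4.9) and (4.7), for large $n$,
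$$V_{n+1}\le m_n+\hat\alpha_n(2\ell-s_n),\qquad [m_n]_+\le2\epsilon_n\sqrt{s_n}. \tag{4.14}$$
Let $L>0$ bound $|\hat\alpha_{n+1}^{-1/2}-\hat\alpha_n^{-1/2}|$. For large $n$,
$$\hat\alpha_{n+1}^{-1}-\hat\alpha_n^{-1}\le3L\hat\alpha_n^{-1/2}. \tag{4.15}$$
We use the energy
$$E_n=s_n+\frac{[m_n]_+^2}{\ell\hat\alpha_n},\qquad\text{for which}\qquad s_n\le E_n\le\Big(1+\frac{4\delta_n}{\ell}\Big)s_n .$$

Suppose first that $s_n<4\ell$. Then (4.14) gives $s_{n+1}\le4\ell+4\epsilon_n\sqrt\ell+2\ell\hat\alpha_n$. So, for large $n$,
$$s_n<4\ell\quad\Longrightarrow\quad E_{n+1}\le5\ell. \tag{4.16}$$

Suppose next that $s_n\ge4\ell$. Put
$$J=\hat\alpha_ns_n/4\ge\ell\hat\alpha_n,\qquad t=[m_n-J]_+ .$$
Then (4.14) gives $V_{n+1}\le m_n-2J\le t-J$. We claim that, for large $n$,
$$[m_{n+1}]_+^2\le t^2+2\epsilon_{n+1}^2\|d_{n+1}\|^2. \tag{4.17}$$
By (4.7), $m_{n+1}\le\kappa_{n+1}(t-J+\|d_{n+1}\|^2)$. There are two possibilities.

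- If $\kappa_{n+1}\ge1/2$, then $\|d_{n+1}\|^2\le4\epsilon_{n+1}^2=4\delta_{n+1}\hat\alpha_{n+1}\le\ell\hat\alpha_n\le J$. Since $\kappa_{n+1}\le1$, we get $m_{n+1}\le t$.
- If $\kappa_{n+1}<1/2$, then $m_{n+1}\le t/2+\epsilon_{n+1}\|d_{n+1}\|$.

Either bound implies (4.17).

We also have $[m_n]_+^2\ge t^2+2tJ$ and $\Delta_{n+1}\le t-J-a\|d_{n+1}\|^2$. Combining these with (4.15) and (4.17), we obtain
$$E_{n+1}-E_n\le-J-\Big(a-\frac{2\delta_{n+1}}{\ell}\Big)\|d_{n+1}\|^2+t\Big(1+\frac{3Lt}{\ell\sqrt{\hat\alpha_n}}-\frac{s_n}{2\ell}\Big). \tag{4.18}$$
The coefficient $a-2\delta_{n+1}/\ell$ is positive for large $n$. Moreover $t\le2\epsilon_n\sqrt{s_n}$ and $2\sqrt{s_n}\le s_n/\sqrt\ell$. Hence, for large $n$,
$$\frac{3Lt}{\ell\sqrt{\hat\alpha_n}}\le3L\sqrt{\frac{\delta_n}{\ell}}\;\frac{s_n}{\ell}\le\frac{s_n}{4\ell}.$$
The last bracket in (4.18) is then at most $1-s_n/(4\ell)\le0$. Thus, for large $n$,
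$$s_n\ge4\ell\quad\Longrightarrow\quad E_{n+1}\le E_n-\ell\hat\alpha_n. \tag{4.19}$$

Since $E_n\ge0$ and $\sum\hat\alpha_n=\infty$, the inequality $s_n<4\ell$ holds for arbitrarily large $n$. After such an index, (4.16) and (4.19) keep $E_n\le5\ell$. This proves (4.11) with $M=5$.

*Case (d).* This is the classical case. Since $m_n\le\epsilon_n(1+s_n)$, inequality (4.9) gives
$$s_{n+1}\le(1-\hat\alpha_n/2)s_n+2\ell\hat\alpha_n$$
for large $n$. Lemma 2.5 gives (4.11) with $M=4$. ∎

We can now state the main convergence result.

**Theorem 4.2.** *Let Assumptions A and B hold, together with (S1) or (S2). The sequence generated by Algorithm 3.1 converges strongly to $p=P_{Sol}f(p)$ in each of the following cases.*

(i) *$\theta\le1/\eta-1$, with no condition on $\epsilon_n$.*

(ii) *$\theta<1/\eta$, and either $\epsilon_n=o(\sqrt{\alpha_n})$ or $\sum\epsilon_n^2<\infty$.*

(iii) *$\theta=1/\eta$, $\eta_n\le\eta$ for large $n$, $\epsilon_n=o(\sqrt{\alpha_n})$, and (R) holds.*

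(iv) *$\theta$ is arbitrary and $\epsilon_n=o(\alpha_n)$.*

*For $f\equiv u$, the limit is $P_{Sol}u$.*

*Proof.* By Lemma 4.1, Theorem 4.1 applies with some $c>0$. In case (i) we have $\kappa\le1-\eta<1$, so
$$(1+\kappa)(\kappa+\eta-1)\le0<c(1-\kappa)^2 ,$$
and (a) applies. Cases (ii), (iii) and (iv) follow from (b), (c) and (d), respectively. ∎

**Corollary 4.1.** *Under the standing assumptions of Theorem 4.2, suppose that $\eta_n\le\beta_n$. Then the conclusion holds for every sequence $\{\theta_n\}\subset[0,1]$, with no on-line rule.*

*Proof.* Since $\eta_n\le1/2$, apply (i) with $\eta=1/2$, $\theta=1$ and $\epsilon_n=\infty$. ∎

**Remark 4.1.**

1. Case (iv) contains [17, Theorem 4.1], read as in Remark 3.1. In all four cases the hypothesis $\liminf\beta_n>0$ is removed, and $\liminf\eta_n>0$ is weakened to $\alpha_n=o(\eta_n)$.
2. For $\eta=1$, condition (a) becomes $\theta(1+\theta)<c(1-\theta)^2$ with $\theta<1$. When $c=1$ this is $\theta<1/3$. The inequality is known from weak convergence theory [1, 3, 16], and related conditions for schemes with two extrapolation parameters appear in [7, 8]. Our contribution in (a) is strong convergence for arbitrary sequences $\theta_n\in[0,\theta]$.
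3. Taking positive parts of differences of squared distances is an idea of Alvarez and Attouch [1]. The energy in case (c) is modelled on that of an oscillator with a vanishing restoring force; compare [4].

## 5. Examples and Sharpness

The examples below are exact constructions. In the first two, take
$$C=D_1=D_2=H_1=H_2,\qquad A=A_1=A_2=0,\qquad B=T_2=I,\qquad f\equiv0 .$$
Both (S1) and (S2) are then available, and Algorithm 3.1 reduces to
$$x_{n+1}=\beta_nx_n+\eta_nT_1w_n. \tag{5.1}$$
We assume Assumption B, $\eta_n\to\eta$ and $\alpha_{n+1}/\alpha_n\to1$. We use the customary choice $\theta_n=\bar\theta_n$ and write $\kappa=\eta\theta$.

**Example 5.1** (the square-root rule cannot be weakened). *Let $c>0$, and suppose that*
$$(1+\kappa)(\kappa+\eta-1)>c(1-\kappa)^2,\qquad \liminf\epsilon_n^2/\alpha_n>0. \tag{5.2}$$
*Then there are a continuous $c$-strongly quasi-nonexpansive mapping $T_1$ on $\mathbb R^3$, a starting index and starting points for which (5.1) is bounded and does not converge.*

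*Proof.* We prescribe a trajectory and then construct a mapping that generates it. The trajectory rotates around a segment of fixed points with amplitude of order $\sqrt{\alpha_n}$. This leaves enough room in the quasi-nonexpansiveness inequality for a drift of order $\alpha_n$ along the segment.

*The rotation.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write its points as $x=(x',x'')$. For $|\omega|=1$, put
$$W=1+\theta(1-\bar\omega),\qquad Z=1+(\omega-1)/\eta .$$
Direct expansion gives
$$|W|^2=1+\theta(1+\theta)|1-\omega|^2,\qquad |Z|^2=1+\frac{1-\eta}{\eta^2}|1-\omega|^2,\qquad |Z-W|=\frac{|1-\omega|\,|\omega-\kappa|}{\eta}.$$
Therefore
$$\sigma:=|W|^2-|Z|^2-c|Z-W|^2=\frac{|1-\omega|^2}{\eta^2}\Big((1+\kappa)(\kappa+\eta-1)-c|\omega-\kappa|^2\Big).$$
By (5.2), $\sigma>0$ for all $\omega\ne1$ sufficiently close to $1$. Fix such an $\omega$ for which the numbers
$$(1+\theta)\sqrt{\alpha_n}\,\omega^n-\theta\sqrt{\alpha_{n-1}}\,\omega^{n-1},\qquad n\ge2, \tag{5.3}$$
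are pairwise distinct. These expressions are polynomials in $\omega$ of different degrees, so only countably many values of $\omega$ are excluded.

*The trajectory.* Put $K=2/\eta+\theta+1$, and choose $\delta>0$ with
$$6K\delta^2<\sigma,\qquad 9\theta^2\delta^2<\liminf\epsilon_n^2/\alpha_n .$$
With $t_n=\sum_{j<n}\alpha_j$, define
$$x_n=\big(\delta^2\cos t_n,\ \delta\sqrt{\alpha_n}\,\omega^n\big),\qquad S=[-\delta^2,\delta^2]\times\{0\}.$$
Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, every point of $S$ is a cluster point of $\{x_n\}$. For large $n$ we have $\|d_n\|\le3\delta\sqrt{\alpha_n}$, so $\bar\theta_n=\theta$.

Set
$$w_n=x_n+\theta d_n,\qquad z_n=x_n+\frac{d_{n+1}+\alpha_nx_n}{\eta_n}.$$
Then $x_{n+1}=\beta_nx_n+\eta_nz_n$. The complex coordinates satisfy
$$w_n''=x_n''(W+o(1)),\qquad z_n''=x_n''(Z+o(1)).$$
For large $n$ and all $q\in S$, the real coordinates satisfy
$$|z_n'-w_n'|\le\delta^2\Big(\frac{2\alpha_n}{\eta_n}+\theta\alpha_{n-1}\Big)\le K\delta^2\alpha_n,\qquad |w_n'-q'|\le3\delta^2 .$$

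Define
$$\Phi(w,z)=\min_{q\in S}\big(\|w-q\|^2-\|z-q\|^2-c\|z-w\|^2\big).$$
This function is continuous, and it is concave in $z$. At $(w_n,z_n)$, the complex coordinate contributes $\delta^2\alpha_n(\sigma+o(1))$. The real coordinate contributes
$$-2(w_n'-q')(z_n'-w_n')-(1+c)(z_n'-w_n')^2\ge-6K\delta^4\alpha_n-O(\alpha_n^2).$$
Hence there is $n_0$ such that, for all $n\ge n_0$,
$$\Phi(w_n,z_n)>0,\qquad w_n\notin S,\qquad \bar\theta_n=\theta .$$

*The mapping.* Let $T_0w=w+(P_Sw-w)/(1+c)$. The projection inequality gives
$$\Phi(w,T_0w)\ge\frac{\operatorname{dist}(w,S)^2}{1+c}.$$
The points $w_n$ are distinct by (5.3), and $\operatorname{dist}(w_n,S)\to0$. We can therefore choose pairwise disjoint closed balls $U_n$, $n\ge n_0$, centred at $w_n$ and of radius at most $\operatorname{dist}(w_n,S)/2$, such that $\Phi(w,z_n)>0$ for all $w\in U_n$.

Let $\varphi_n:\mathbb R^3\to[0,1]$ be continuous, supported in $U_n$, and equal to $1$ at $w_n$. Define
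$$T_1w=T_0w+\sum_{n\ge n_0}\varphi_n(w)(z_n-T_0w).$$
Then $T_1=I$ on $S$. By concavity, $\Phi(w,T_1w)>0$ for $w\notin S$. Since $\Phi(w,w)=0$, it follows that $F(T_1)=S$ and that $T_1$ is $c$-strongly quasi-nonexpansive.

The sum is locally finite outside $S$, so $T_1$ is continuous there. At $q\in S$, continuity follows from $\|T_1w-q\|\le\|w-q\|$. In finite dimension, continuity implies that $I-T_1$ is demiclosed at zero.

Finally, $T_1w_n=z_n$ for $n\ge n_0$. The iteration (5.1), started from $x_{n_0-1},x_{n_0}$, thus generates the prescribed nonconvergent sequence. ∎

**Example 5.2** (the classical rule is needed for $\kappa>1$). *Suppose that $\kappa>1$ and $\liminf\epsilon_n/\alpha_n>0$. Let $H_1=\mathbb R$ and $T_1=I$. Unless both starting points are zero, (5.1) does not converge.*

*Proof.* The iteration reads
$$d_{n+1}=\eta_n\theta_nd_n-\alpha_nx_n,\qquad \theta_n|d_n|=\min\{\theta|d_n|,\epsilon_n\},\qquad\theta_n>0. \tag{5.4}$$
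If $x_n=x_{n+1}=0$, then $x_{n-1}=0$. So no two consecutive terms vanish. Suppose that $x_n\to x^*$; then $\sum d_n$ converges.

Assume first that $x^*\ne0$. By symmetry we may take $x^*>0$. If $d_n\le0$ for one sufficiently large $n$, then $d_{j+1}\le-\alpha_jx^*/2$ for all $j\ge n$. Otherwise $d_n>0$ for large $n$, and (5.4) gives $\theta d_n\ge\alpha_nx^*/2$. Both alternatives contradict $\sum\alpha_n=\infty$.

Now assume that $x^*=0$. Fix $1<\chi_1<\chi_2<\kappa$ and $\delta>0$ such that $\eta_n\theta\ge\chi_2$ and $\epsilon_n\ge\delta\alpha_n$ for large $n$.

If $\theta|d_n|\ge\delta\alpha_n$ for one sufficiently large $n$, then $d_{n+1}$ has the sign of $d_n$, and
$$\theta|d_{n+1}|\ge(\chi_2\delta-\theta|x_n|)\alpha_n\ge\delta\alpha_{n+1}.$$
By induction $\sum d_n$ would diverge. Hence $\theta|d_n|<\delta\alpha_n\le\epsilon_n$ for large $n$, so that $\theta_n=\theta$.

If $x_n$ eventually has one strict sign, say positive, then $d_n<0$ for arbitrarily large $n$, because $x_n\to0$. From such an index on, $d_{j+1}\le\chi_2d_j<0$. This is impossible.

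Otherwise $x_{n-1}x_n\le0$ for arbitrarily large $n$, and at such an index $|x_n|\le|d_n|$ and $d_n\ne0$. Put $K=\chi_1/(\chi_1-1)>1$. For large $j$, the inequality $|x_j|\le K|d_j|$ implies
$$|d_{j+1}|\ge(\chi_2-K\alpha_j)|d_j|\ge\chi_1|d_j|,\qquad |x_{j+1}|\le\Big(\frac K{\chi_1}+1\Big)|d_{j+1}|=K|d_{j+1}| .$$
Thus $|d_j|\to\infty$, a contradiction. ∎

Call the parameters $\theta,\{\alpha_n\},\{\eta_n\},\{\epsilon_n\}$ *safe* if the conclusion of Theorem 4.2 holds for all data satisfying Assumption A and all runs of Algorithm 3.1 satisfying (S1) or (S2). This includes all starting indices and starting points. Allowing any starting index is natural, since the hypotheses of the convergence theorems are unaffected by discarding finitely many terms.

**Theorem 5.1.** *Let Assumption B and (R) hold, with $\eta_n\le\eta$ and $\eta_n\to\eta$. Suppose that $\epsilon_n/\alpha_n$ and $\epsilon_n^2/\alpha_n$ have limits in $[0,\infty]$.*

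1. *If $\theta\le1/\eta-1$, the parameters are safe.*
2. *If $1/\eta-1<\theta\le1/\eta$, they are safe if and only if $\epsilon_n^2/\alpha_n\to0$.*
3. *If $\theta>1/\eta$, they are safe if and only if $\epsilon_n/\alpha_n\to0$.*

*When the parameters are not safe, there is a nonconvergent run in dimension at most three, with a constant anchor and $\theta_n=\bar\theta_n$.*

*Proof.* Sufficiency is Theorem 4.2. For necessity, recall that (R) gives $\alpha_{n+1}/\alpha_n\to1$.

In part 2 we have $\kappa+\eta-1>0$, so the first inequality in (5.2) holds for sufficiently small $c>0$. If $\lim\epsilon_n^2/\alpha_n>0$, Example 5.1 applies. In part 3, if $\lim\epsilon_n/\alpha_n>0$, Example 5.2 applies. ∎

**Example 5.3** (power laws). Let $\alpha_n=(n+1)^{-s}$ with $0<s\le1$, let $\eta_n=\eta(1-\alpha_n)$, and let $\epsilon_n=(n+1)^{-r}$. In the three ranges of Theorem 5.1, the exact conditions are, respectively,
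$$r\text{ arbitrary},\qquad r>s/2,\qquad r>s .$$
The theorem of [17] requires $r>s$ throughout.

Some experiments in [17, Examples 5.1 and 5.3] use $\theta=0.5$, $\eta_n=2n/(5n+8)$, $\epsilon_n=n^{-r}$ and $\alpha_n=\epsilon_n^2$. These sequences violate (1.6). For $0<r\le1/2$ they satisfy Assumption B from some index on, with $\eta=2/5$. Since $0.5\le3/2$, they fall under Theorem 4.2(i).

**Remark 5.1.** The examples also show that Theorem 4.1 is sharp for each fixed $c$. The function
$$\kappa\mapsto(1+\kappa)(\kappa+\eta-1)-c(1-\kappa)^2$$
is increasing on $[0,1]$ and has one zero there, $\kappa_c\in(1-\eta,1)$. For control sequences as in Theorem 5.1, the general scheme (4.6) needs no cap if $\kappa<\kappa_c$. It needs exactly the square-root rule if $\kappa_c<\kappa\le1$, and exactly (1.6) if $\kappa>1$. For $c=\eta=1$, the two thresholds are $1/3$ and $1$.

## 6. Conclusion

For the algorithm of [17], with control sequences as in Theorem 5.1 and an arbitrary starting index, we have determined the exact on-line rule for every bound $\theta$ on the inertial parameters. No cap is needed up to $1/\eta-1$. A cap of order $o(\sqrt{\alpha_n})$ is necessary and sufficient from there up to $1/\eta$, and the customary cap $o(\alpha_n)$ is necessary and sufficient beyond $1/\eta$.

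Three questions are not settled here: whether (R) can be dropped at $\theta=1/\eta$, whether a cap is needed at the single value $\kappa=\kappa_c$ for fixed $c$, and whether the square-root rule remains necessary when $T_1$ is required to be nonexpansive.
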